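\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Def}{Def}

\begin{document}
\title{An Iterated-Logarithm Threshold for Predicting\\ Spin Glass Dynamics from Replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many replicas of a mean-field spin glass must be observed in order to predict its Glauber dynamics. The connections are Gaussian, symmetric or asymmetric, and the inverse temperature is any fixed positive number. One of $M$ replicas of size $N$ starts from a configuration that may depend on the connections, while the others start from independent uniform configurations. An observer is given the double empirical measure of all the spins and fields at time zero, and must predict the spin-field distribution of the first replica over a bounded time interval. We prove that this can be done with vanishing error, uniformly over the initial condition of the first replica, if and only if $N/M$ is eventually smaller than every iterated logarithm of $N$. Thus $N/\log\log\log N$ replicas are too few, although $o(N)$ can be enough. In particular, the assumption of disorder-independent initial data in MacLaurin's autonomous flow theorem cannot be removed, even for one replica and however the flow is modified.
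\end{abstract}

\section{Introduction}

This paper determines when the spins and fields of many replicas carry enough information to predict the dynamics of a mean-field spin glass. The usual large $N$ description of the dynamics of the Sherrington--Kirkpatrick (SK) model \cite{SK} involves the whole history of a typical spin, and this memory makes the limiting equations hard to analyze. It has therefore long been hoped that a sufficiently rich family of equal-time observables would determine its own future.

MacLaurin \cite{Mac} proposed such a family. One runs $M$ replicas with the same connections, and records at each site the $M$ spins and the $M$ local fields. The empirical measure $\hat\mu^N_t$ of these $N$ vectors is the \emph{double empirical process}. Theorem 2.1 of \cite{Mac} asserts that, for fixed $M$, it stays close to $\Phi_t\cdot\hat\mu^N_0$ for an explicit autonomous flow $\Phi_t$, for as long as the overlap matrix is nondegenerate. The initial spins are assumed to be independent of the connections. One would like to remove this assumption, because the states of greatest interest, such as low-energy states or states produced by an earlier quench, are correlated with the connections. One might expect to pay for this by correcting the flow or by adding replicas. Some number of replicas is certainly enough, since $N$ linearly independent configurations and their fields determine the connection matrix.

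We now review related work. Non-Markovian limits were established by Ben Arous and Guionnet \cite{BAG} for soft spins and by Grunwald \cite{Gru} for jump dynamics. For Ising spins, see also the block dynamics of Dandi, Gamarnik, Pernice and Zdeborov\'a \cite{DGPZ} and the cavity theory of Szamel \cite{Sza}. Laughton, Coolen and Sherrington \cite{LCS} closed the equation for the spin-field distribution of one replica by assuming equipartition. Nishimori and Yamana \cite{NY} argued by a high-temperature expansion that this assumption fails, because of correlations between the fields at different sites. It is reported in \cite{DGPZ} that the equations of \cite{Mac} appear to be valid only at high temperature. Nothing below depends on their validity. Recently MacLaurin and Vilanova \cite{MV} obtained an autonomous description of the asymmetric spherical model from an infinite auxiliary chain of replicas. These works construct or test particular equations. To our knowledge, none gives a lower bound that applies to every flow, or treats a number of replicas that grows with $N$.

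Our main result locates the number of replicas that is needed. We relax the assumption of \cite{Mac} as little as possible, by letting only the first replica start in a disorder-dependent state, and we ask only for the future spin-field distribution of that replica. If the other replicas start uniformly at random, then asymptotically exact prediction from $\hat\mu^N_0$ is possible exactly when
\begin{equation}\label{eq:threshold}
\text{for every }k\geq1,\qquad M\geq \frac{N}{\log_k N}\quad\text{for all large }N,
\end{equation}
where $\log_k$ is the $k$-fold iterated logarithm. The lower bound holds for arbitrarily short times, at arbitrarily high temperature, and for any disorder-independent choice of the other replicas.

The fields of the replicas form a linear sketch of the connection matrix, so the result can be compared with thresholds in statistics. For spectral moments the number of measurements needed is governed by powers of the dimension \cite{LNW,KV}, and for the entropy of a distribution on $N$ points it is $N/\log N$ \cite{VV,WY}. Here each passage of a signal through the nonlinear dynamics costs a further logarithm.

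In broad outline, the lower bound hides a chain of weak rank-one perturbations in the connections. It combines quiet planting and the conditioned second moment method \cite{KZ,PWBM}, moment matching as in \cite{WY}, a moment-indeterminate law of the kind discovered by Stieltjes \cite{Sti}, and a cavity estimate. The upper bound simulates the dynamics with noisy matrix-vector products. It combines Gaussian deconvolution \cite{Ste}, the Onsager correction of approximate message passing \cite{Bol,BM}, and a gradient bound in the manner of Bakry and \'Emery \cite{BE}.

\textit{Notation}: Let $\cE=\{-1,1\}$. Products and functions of vectors are taken coordinatewise. For $u\in\R^N$ we write $|u|$ for the Euclidean norm, $\av{u}=N^{-1}\sum_ju_j$ and $\|u\|_N=N^{-1/2}|u|$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\tr$ is the trace divided by $N$. The Wasserstein distance on $\cE\times\R$ with cost $|\alpha-\alpha'|+|g-g'|$ is $d_W$. A function on $\cE\times\R$ is called \emph{smooth} if it and its first two derivatives in the real variable are bounded. An event holds \emph{with high probability} if its probability tends to one as $N\to\infty$. Constants $C$ do not depend on $N$ and may change from line to line.

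\section{Outline of model and main results}

Fix $\beta>0$, $h\in\R$ and a level of symmetry $\mathfrak s\in[0,1]$. Choose $p\geq q\geq0$ with $p^2+q^2=1$ and $2pq=\mathfrak s$. The connection matrix is
\[
J=\mathsf J(Z):=N^{-1/2}(pZ+qZ^T),
\]
where $Z$ is an $N\times N$ matrix of independent standard Gaussians. Hence $\E[J_{jk}J_{lm}]=N^{-1}(\delta_{jl}\delta_{km}+\mathfrak s\delta_{jm}\delta_{kl})$, which is the normalized ensemble of \cite{Mac}. Since $p+q\leq\sqrt2$, we have $\|J\|\leq3$ outside an event of exponentially small probability.

Given $J$ and their initial values, the replicas $\sigma^1(t),\dots,\sigma^M(t)\in\cE^N$ evolve independently. Their fields are $G^i(t)=J\sigma^i(t)$, and the spin $\sigma^i_j$ flips with intensity $c(\sigma^i_j,G^i_j)$, where
\[
c(\alpha,g)=\big(1+e^{2\beta\alpha(g+h)}\big)^{-1}=\tfrac12\big(1-\alpha\tanh\beta(g+h)\big).
\]
The number $M=M_N$ may depend on $N$. The double empirical process and its first marginal are
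\[
\hat\mu^N_t=\frac1N\sum_{j=1}^N\delta_{(\sigma^i_j(t),G^i_j(t))_{i\leq M}},\qquad
\hat\nu^N_t=\frac1N\sum_{j=1}^N\delta_{(\sigma^1_j(t),G^1_j(t))}.
\]
A \emph{preparation} $\mathsf X$ is a Markov kernel that draws $x=\sigma^1(0)$ given $J$. Replicas $2,\dots,M$ are called \emph{auxiliary}, and their initial values are always independent of $(J,x)$. A \emph{predictor} is any family of measurable maps $\Phi^N_t$ sending $\hat\mu_0^N$ to a probability measure on $\cE\times\R$. No continuity or semigroup property is required.

\begin{theorem}\label{thm:lower}
Fix $k\geq1$, $t\in(0,1/4]$ and $\delta\in(0,1/3)$. There exist $\epsilon>0$, a $1$-Lipschitz function $\phi:\R\to[0,1]$ of the field, and for each $N$ two preparations $\mathsf X_0,\mathsf X_1$, with the following property. Let $M\leq N/\log_kN$, let the auxiliary replicas have any joint initial law independent of $(J,x)$, and let $\Pp_0,\Pp_1$ be the resulting laws of the system. Then, up to terms that vanish as $N\to\infty$,
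\begin{enumerate}
\item the laws of $(\sigma^i(0),G^i(0))_{i\leq M}$ under $\Pp_0$ and $\Pp_1$ are within $\delta$ in total variation;
\item $\Pp_0(\hat\nu^N_t(\phi)>2\epsilon)\leq\delta$ and $\Pp_1(\hat\nu^N_t(\phi)<4\epsilon)\leq\delta$.
\end{enumerate}
Consequently every predictor satisfies
\begin{equation}\label{eq:fail}
\liminf_{N\to\infty}\ \max_{\iota\in\{0,1\}}\Pp_\iota\big(d_W(\Phi^N_t\cdot\hat\mu^N_0,\hat\nu^N_t)\geq\epsilon\big)\geq\frac{1-3\delta}{2}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:upper}
Suppose that \eqref{eq:threshold} holds and that the auxiliary replicas start independently and uniformly. For every $T>0$ there is a predictor such that, for all $\epsilon>0$,
\begin{equation}\label{eq:succeed}
\lim_{N\to\infty}\ \sup_{\mathsf X}\ \Pp\Big(\sup_{t\leq T}d_W(\Phi^N_t\cdot\hat\mu^N_0,\hat\nu^N_t)\geq\epsilon\Big)=0 .
\end{equation}
\end{theorem}

If \eqref{eq:threshold} fails, then Theorem \ref{thm:lower} applies along a subsequence. This gives the threshold.

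\begin{corollary}
Let $T>0$, and let the auxiliary replicas start independently and uniformly. A predictor satisfying \eqref{eq:succeed} for all $\epsilon>0$ exists if and only if \eqref{eq:threshold} holds.
\end{corollary}

For example, $N/\log^*N$ replicas suffice, where $\log^*N$ is the least $k$ with $\log_kN\leq1$.

\begin{remark}
The stopping time of \cite{Mac} does not remove the obstruction. For fixed $M$ and uniform auxiliary replicas, the initial overlap matrix is close to the identity outside an exponentially unlikely event. With high probability each of its entries moves by at most $4t$ during $[0,t]$. Its smallest eigenvalue thus stays above $1/2$ if $t\leq1/(16M)$, and Theorem \ref{thm:lower} allows such $t$.
\end{remark}

\begin{remark}
The preparations in Theorem \ref{thm:lower} depend on the disorder, so the theorem does not contradict the statement in \cite{Mac}. We do not claim that the dynamics reaches these states from a uniform start. The predictor of Theorem \ref{thm:upper} acts on the data at time zero, and we do not claim that it can be restarted. We leave open the threshold for auxiliary replicas that have already evolved under $J$.
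\end{remark}

\subsection{Proof Outline}

For the lower bound we add to $Z$ a chain of matrices $N^{-1/2}y^l(w^{l-1})^T$, where $w^0=x$. Each $y^l$ is sparse with large entries, and each $w^l$ is a vector of signs. The perturbation is so weak that the law of $J$ barely changes, so it can be regarded as a way of choosing $x$ given $J$.

The key point is that $w^l_j$ is correlated with the sign of $y^l_j$ but is orthogonal to every polynomial in $y^l_j$. The dynamics responds to the sign: once the spins have a positive overlap with $w^{l-1}$, those on the support of $y^l$ align with $y^l$, and this creates a positive overlap with $w^l$. The signal therefore reaches the end of the chain (Section \ref{sec:relay}). An observer who has little information about $w^{l-1}$ effectively sees only low-degree polynomials of $y^l_j$. If the information per site about $w^{l-1}$ is $n^{-21}$, then that about $w^l$ is at most $e^{-n}$. Starting from $M/N\leq1/\log_kN$, nothing is left after $k+1$ steps (Section \ref{sec:measure}).

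For the upper bound, a batch of $m$ auxiliary replicas allows the observer to compute $J(u+s\xi)$ for a chosen bounded vector $u$, where $\xi$ is nearly Gaussian and $s$ is of order $\sqrt{N/m}$. A deconvolution removes the resulting bias, at a cost that is exponential in the noise variance. For a given accuracy the dynamics can be simulated with a bounded number of products. The total cost is then a tower of exponentials of bounded height in $N/M$, and under \eqref{eq:threshold} it is overcome by averaging over the $N$ sites (Section \ref{sec:fields}).

\section{Organization of the Proofs}

In this section we reduce the two theorems to four lemmas, whose proofs are deferred. We then prove a stability estimate that is used for both.

\subsection{The Planted Connections: Proof of Theorem \ref{thm:lower}}

Let $\zeta$ have density $\frac14e^{-\sqrt{|z|}}$ on $\R$, and let $\omega\in\cE$ satisfy $\E[\omega\mid\zeta]=\sgn(\zeta)\sin\sqrt{|\zeta|}$. The pair $(\zeta,\omega)$ has the same law as $(-\zeta,-\omega)$. The variable $\sqrt{|\zeta|}$ has density $ue^{-u}$, and
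$\int_0^\infty u^{2m+1}e^{-u}\sin u\,du=(2m+1)!\,\mathrm{Im}\,(\ii/2)^{m+1}$.
It follows that for every integer $m\geq0$,
\begin{equation}\label{eq:stieltjes}
\E|\zeta|^m=(2m+1)!,\qquad \E[\omega\zeta^m]=0,\qquad \E[\omega\sgn\zeta]=\tfrac12 .
\end{equation}

Put $L=k+4$ and $\eta=\delta/(4L)$. Let $a_1,\dots,a_L\geq1$ be amplitudes that do not depend on $N$, and put $\rho_l=\eta^4/(2\cdot9!\,a_l^4)$. We draw the following \emph{labels}, independently of each other and of $Z$. The vectors $w^0=x$ and $w^*$ are uniform on $\cE^N$. For each $l\leq L$ and each site $j$, with probability $\rho_l$ the pair $(y^l_j,w^l_j)$ is a copy of $(a_l\zeta,\omega)$. Otherwise $y^l_j=0$ and $w^l_j$ is a uniform sign. Since $\E(y^l_j)^4=\eta^4/2$, the event
\[
\mathcal Y_N=\big\{\av{(y^l)^4}\leq\eta^4\text{ for all }l\leq L\big\}
\]
holds with high probability. We define two laws $\Q_0,\Q_1$ by setting
\begin{equation}\label{eq:planted}
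J=\mathsf J\Big(Z+\sum_{l=1}^L\Lambda^l\Big),\qquad\Lambda^l=N^{-1/2}y^l(u^l)^T .
\end{equation}
Here $u^l=w^{l-1}$ for $l<L$, while $u^L=w^{L-1}$ under $\Q_1$ and $u^L=w^*$ under $\Q_0$. Thus the last link of the chain is cut under $\Q_0$. Under both laws the first replica starts at $x$, and the auxiliary replicas start independently of $Z$ and the labels.

\begin{lemma}\label{lem:quiet}
For any amplitudes, the law of $J$ under $\Q_0$ or $\Q_1$ is within $\delta/4+o(1)$ of the law of $\mathsf J(Z)$ in total variation.
\end{lemma}

\begin{lemma}\label{lem:hidden}
For any amplitudes, if $M\leq N/\log_kN$, then the laws of $(\sigma^i(0),G^i(0))_{i\leq M}$ under $\Q_0$ and $\Q_1$ are within $o(1)$ in total variation.
\end{lemma}

\begin{lemma}\label{lem:separate}
The amplitudes, a number $\epsilon>0$ and a $1$-Lipschitz $\phi:\R\to[0,1]$ can be chosen so that $\Q_0(\hat\nu^N_t(\phi)>2\epsilon)$ and $\Q_1(\hat\nu^N_t(\phi)<4\epsilon)$ are both at most $3\delta/4+o(1)$.
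\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take the amplitudes of Lemma \ref{lem:separate}, and let $\mathsf X_\iota$ be the conditional law of $x$ given $J$ under $\Q_\iota$. The system has the same conditional law given $J$ under $\Pp_\iota$ and $\Q_\iota$. By Lemma \ref{lem:quiet} its two laws are therefore within $\delta/4+o(1)$. Statements 1 and 2 now follow from Lemmas \ref{lem:hidden} and \ref{lem:separate}. Let $E$ be the event that $(\Phi^N_t\cdot\hat\mu^N_0)(\phi)\geq3\epsilon$. Up to $o(1)$, the two probabilities in \eqref{eq:fail} are at least $\Pp_0(E)-\delta$ and $\Pp_1(E^c)-\delta$, and $\Pp_0(E)+\Pp_1(E^c)\geq1-\delta$.
\end{proof}

\subsection{Reduction to Test Functions: Proof of Theorem \ref{thm:upper}}

The Appendix defines permutation-invariant sets $\mathcal J_N\subset\{\|J\|\leq3\}$ that contain $\mathsf J(Z)$ with high probability.

\begin{lemma}\label{lem:estimate}
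Under the assumptions of Theorem \ref{thm:upper}, let $\phi$ be smooth, $t\geq0$ and $\epsilon>0$. There are measurable functions $F_N$ such that
\[
\limsup_{N\to\infty}\ \sup_{J\in\mathcal J_N,\,x\in\cE^N}\E\big[\,|F_N(\hat\mu^N_0)-\hat\nu^N_t(\phi)|\ \big|\ J,x\big]\leq\epsilon .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $\epsilon>0$. For $J\in\mathcal J_N$ the measure $\hat\nu^N_t$ lies in the $d_W$-compact set $\mathcal K$ of laws whose field has second moment at most $9$. By compactness and Kantorovich duality there is a finite set $\mathfrak F$ of smooth $1$-Lipschitz functions with $d_W(\mu,\nu)\leq\epsilon+\max_{\phi\in\mathfrak F}|\mu(\phi)-\nu(\phi)|$ on $\mathcal K$. Also $d_W(\hat\nu^N_s,\hat\nu^N_t)\leq4\|\sigma^1(s)-\sigma^1(t)\|_N$, and the intensities are at most one. So there is a finite grid in $[0,T]$ such that, with high probability, $\hat\nu^N$ moves by at most $\epsilon$ within each step.

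By Lemma \ref{lem:estimate}, for large $N$ we can estimate $\hat\nu^N_t(\phi)$ to within $\epsilon$, simultaneously for all $\phi\in\mathfrak F$ and all grid times, with probability at least $1-\epsilon$. At each grid time, output the point of a fixed finite $\epsilon$-net of $\mathcal K$ whose largest discrepancy from these estimates is smallest, and keep it until the next grid time. The error is at most $5\epsilon$ with probability at least $1-\epsilon-o(1)$, uniformly in $J\in\mathcal J_N$ and $x$. Finally let $\epsilon$ tend to zero sufficiently slowly with $N$.
\end{proof}

\subsection{Stability of the Dynamics}

Fix a matrix $J$. For $f:\cE^N\to\R$, let $\partial_jf$ be the change in $f$ when spin $j$ is flipped, and put $\Gamma f=\sum_j(\partial_jf)^2$. The generator of one replica is $\mathcal Lf=\sum_ic_i\partial_if$, where $c_i(\sigma)=c(\sigma_i,(J\sigma)_i)$. Let $P_t=e^{t\mathcal L}$.

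\begin{lemma}\label{lem:stable}
Let $\|J\|\leq4$, and suppose that $\Gamma f\leq A^2/N$ everywhere. Let $\bar\sigma$ be a process started at $x$ whose spins flip one at a time, with predictable intensities $\bar c_j(s)\in[0,1]$. Then for $t\leq T$,
\[
|f(\bar\sigma(t))-P_tf(x)|\leq CA\int_0^t\big\|\bar c(s)-c(\bar\sigma(s),J\bar\sigma(s))\big\|_N\,ds+|\mathcal M_t|,\qquad\E\mathcal M_t^2\leq \frac{CA^2}{N},
\]
where $C$ depends only on $\beta$ and $T$. The hypothesis on $f$ holds with $A=2$ for $f=\av{u\sigma}$ with $u\in\cE^N$, and with $A=A(\phi)$ for $f=\av{\phi(\sigma,J\sigma)}$ with $\phi$ smooth.
\end{lemma}

\begin{proof}
For smooth $\phi$, consider the matrix with entries $\partial_j[\phi(\sigma_i,(J\sigma)_i)]$. Its diagonal is bounded, and its other entries are $-2\phi'(\sigma_i,(J\sigma)_i)J_{ij}\sigma_j+O(J_{ij}^2)$. The row and column sums of $(J_{ij}^2)$ are at most $16$. Hence this matrix has bounded operator norm, with or without its diagonal. This proves the claim about $\av{\phi(\sigma,J\sigma)}$, and the claim about $\av{u\sigma}$ is immediate. Taking $\phi=c$, it also bounds the norm of $(\partial_jc_i)_{i\neq j}$. Since $\log c$ is $2\beta$-Lipschitz in the field, we have in addition $\sum_{i\neq j}(\partial_jc_i)^2/c_i\leq C\sum_iJ_{ij}^2\leq C$ for each $j$.

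Let $v=P_sf$. The product rule gives $\partial_j\mathcal Lv-\mathcal L\partial_jv=\sum_i(\partial_jc_i)(\partial_iv+\partial_i\partial_jv)$, and $\partial_j\partial_jv=-2\partial_jv$. Therefore
\begin{align*}
\Big(\frac{d}{ds}-\mathcal L\Big)\Gamma v
&=2\sum_{i,j}(\partial_jv)(\partial_jc_i)(\partial_iv+\partial_i\partial_jv)-\sum_{i,j}c_i(\partial_i\partial_jv)^2\\
&\leq2\Gamma v+2\sum_{i\neq j}(\partial_jv)(\partial_jc_i)(\partial_iv)+\sum_{i\neq j}(\partial_jv)^2\frac{(\partial_jc_i)^2}{c_i}\ \leq\ C\,\Gamma v .
\end{align*}
By the maximum principle, $\Gamma P_sf\leq e^{Cs}A^2/N$. Dynkin's formula for $P_{t-s}f(\bar\sigma(s))$ reads
\[
f(\bar\sigma(t))-P_tf(x)=\int_0^t\sum_j\big(\bar c_j(s)-c_j(\bar\sigma(s))\big)\,\partial_jP_{t-s}f(\bar\sigma(s))\,ds+\mathcal M_t,
\]
with $\E\mathcal M_t^2\leq\int_0^t\max\Gamma P_sf\,ds$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

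\section{Change of Measure}\label{sec:measure}

This section shows that the planted chain is nearly invisible in the law of $J$, and that its last link is invisible to the observer. We twice use the bound
\begin{equation}\label{eq:rad}
\E e^{\lambda X^2}\leq(1-2\lambda)^{-1/2},\qquad0\leq\lambda<1/2,
\end{equation}
valid for any weighted sum $X$ of independent uniform signs with variance at most one.

\subsection{The Law of the Connections}

\begin{proof}[Proof of Lemma \ref{lem:quiet}]
Condition the labels on $\mathcal Y_N$, at a cost $o(1)$. Let $\Lambda=\sum_l\Lambda^l$, and let a tilde denote an independent copy. The chi-squared divergence of $Z+\Lambda$ from $Z$ satisfies
\[
1+\chi^2=\E\exp\Big(\sum_{i,j}\Lambda_{ij}\tilde\Lambda_{ij}\Big)=\E\exp\Big(\eta^2\sum_{l,m\leq L}X_{lm}X'_{lm}\Big),\qquad
X_{lm}=\frac{y^l\cdot\tilde y^m}{\eta^2\sqrt N},\quad X'_{lm}=\frac{u^l\cdot\tilde u^m}{\sqrt N}.
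\]
The conditioned law is unchanged if all the labels at site $j$ are multiplied by a common uniform sign, independently over $j$. As functions of these signs, $X_{lm}$ and $X'_{lm}$ are weighted sums with variance at most one. Using $2XX'\leq X^2+X'^2$, convexity over the $2L^2$ resulting terms, and \eqref{eq:rad}, we obtain $1+\chi^2\leq(1-2L^2\eta^2)^{-1/2}\leq1+4L^2\eta^2$. The total variation distance is at most $\frac12\sqrt{\chi^2}\leq L\eta=\delta/4$.
\end{proof}

\subsection{Loss of Information Along the Chain}

For a random $w\in\cE^N$ and an observation $\cO$, let $\Def(w\mid\cO)=N\log2-H(w\mid\cO)$, where $H$ is Shannon entropy. This is the relative entropy of the law of $(\cO,w)$ with respect to the law in which $w$ is replaced by an independent uniform vector. We say that $w$ is \emph{$\theta_N$-hidden from $\cO$} if the law of $(\cO,w)$ is within $o(1)$, in total variation, of a law with $\Def(w\mid\cO)\leq\theta_NN$.

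\begin{lemma}\label{lem:step}
Fix $l\leq L$. Let $(y_j,w'_j)_{j\leq N}$ be independent copies of $(\sqrt L\,y^l_1,w^l_1)$, let $Z'$ be a standard Gaussian matrix, and let these be independent of each other and of $(\cO,w)$. Put $Y=N^{-1/2}yw^T+Z'$. Let $n=n_N\to\infty$ be integers with $n\leq(\log N)^2+1$. If $w$ is $n^{-21}$-hidden from $\cO$, then $w'$ is $e^{-n}$-hidden from $(\cO,Y)$.
\end{lemma}

\begin{proof}
Constants may depend on $L$ and $a_l$. Note that $\E y_j^4\leq1/16$, and that $\E[w_j'y_j^m]=0$ for all $m\geq0$ by \eqref{eq:stieltjes}.

\emph{Step 1: reduction to one site.} A change of size $o(1)$ in the law of $(\cO,w)$ changes the law of $(\cO,Y,w')$ by $o(1)$. So we may assume that $\Def(w\mid\cO)\leq Nn^{-21}$. Let $\pi$ be the conditional law of $w$ given $\cO$. The variable $\log(2^N\pi(w))$ has mean at most $Nn^{-21}$, and its negative part has mean at most one. By Markov's inequality it exceeds $Nn^{-20}-1$ with probability $o(1)$. After resampling $w$ uniformly on that event, we may assume that
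\begin{equation}\label{eq:flat}
\pi(w)\leq2^{-N}\exp(Nn^{-20})\quad\text{for all }w .
\end{equation}
From now on we condition on $\cO$, and all bounds are uniform over $\pi$ satisfying \eqref{eq:flat}. A sign with mean $b$ has entropy at least $\log2-|b|$. By the chain rule,
\[
\Def(w'\mid Y)\leq\sum_j\E\big|\E[w'_j\mid Y_j,\mathcal H_j]\big|,\qquad\mathcal H_j=(Y_i,w'_i)_{i\neq j},
\]
where $Y_i$ is row $i$ of $Y$. It suffices to bound each summand by $e^{-n}$. Fix $j$.

\emph{Step 2: two posterior samples are nearly orthogonal.} Let $\vartheta=(w,(y_i)_{i\neq j})$, let $\tilde\vartheta$ be a conditionally independent copy given $\mathcal H_j$, and put $Q=\av{w\tilde w}$ and $r=4n^{-10}$. We claim that for some $b>0$ and all large $N$,
\begin{equation}\label{eq:overlap}
\Pp(|Q|>r)\leq\exp(-N^{b}).
\end{equation}
Truncating the $y_i$ at $N^{1/10}$ and applying Hoeffding's inequality gives a bound of this form for $\Pp(\sum_iy_i^4>N/8)$. The same holds for $\tilde y$, which has the same law. It remains to bound the probability of
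\[
\mathcal B=\Big\{|Q|>r,\ \sum_{i\neq j}y_i^4\leq N/8,\ \sum_{i\neq j}\tilde y_i^4\leq N/8\Big\}.
\]
Condition on $(w'_i)_{i\neq j}$. Let $\ell_\vartheta$ be the likelihood ratio of $(Y_i)_{i\neq j}$ with respect to pure noise, and let $\E_0$ denote expectation under pure noise. With integrals taken over the conditional prior of $\vartheta$, Bayes' formula expresses the probability of $\mathcal B$ as
\[
\E_0\Big[\frac{\iint_{\mathcal B}\ell_\vartheta\ell_{\tilde\vartheta}}{\int\ell_\vartheta}\Big]
\leq\E_0\Big[\Big(\iint_{\mathcal B}\ell_\vartheta\ell_{\tilde\vartheta}\Big)^{1/2}\Big]
\leq\Big(\iint_{\mathcal B}\exp\Big(Q\sum_{i\neq j}y_i\tilde y_i\Big)\Big)^{1/2}.
\]
By Jensen's inequality we may average over $w'$ inside the square root. Under the resulting law, $w$ and $\tilde w$ are independent samples from $\pi$, and the products $\xi_i=y_i\tilde y_i$ are independent of them and of each other. Moreover $\E\xi_i=0$, because $\E[y_i\mid w_i']=0$, and $\E\xi_i^2\leq1/16$. On $\mathcal B$ we have $\sum\xi_i^2\leq N/8$. The inequality $e^{z-z^2/2}\leq1+z+z^2/2$, valid for all real $z$, gives
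\[
\E\big[\mathbf 1_{\mathcal B}\,e^{Q\sum\xi_i}\mid Q\big]\leq\mathbf 1_{|Q|>r}\,e^{NQ^2/16}(1+Q^2/32)^N\leq e^{-Nr^2/4}e^{3NQ^2/8}.
\]
By \eqref{eq:flat} and \eqref{eq:rad}, the mean of the right side is at most $2\exp(2Nn^{-20}-Nr^2/4)=2\exp(-2Nn^{-20})$. This proves \eqref{eq:overlap}.

\emph{Step 3: moment matching.} The summand in Step 1 is the expected total variation norm of the signed measure $\E[w'_j\mathbf 1\{Y_j\in\cdot\}\mid\mathcal H_j]$. The event $|y_j|>n^4$ contributes at most $\Pp(|y_j|>n^4)\leq Ce^{-n^2/C}$. We bound the rest by the $L^2$ norm of its density with respect to the standard Gaussian law. Since $(y_j,w'_j)$ is independent of $(w,\mathcal H_j)$, the mean square of this norm is
\[
\E\sum_{m\geq0}\frac{\mu_m^2Q^m}{m!},\qquad\mu_m=\E\big[w'_jy_j^m\mathbf 1_{|y_j|\leq n^4}\big]=-\E\big[w'_jy_j^m\mathbf 1_{|y_j|>n^4}\big].
\]
The first formula gives $|\mu_m|\leq n^{4m}$. Hence the event $|Q|>r$ contributes at most $\exp(n^8-N^b)$, and on $|Q|\leq r$ the terms with $m\geq n$ contribute at most $2(4/n^2)^n$. For $m<n$, the second formula and \eqref{eq:stieltjes} give
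\[
\mu_m^2\leq\E[y_j^{2m}]\,\Pp(|y_j|>n^4)\leq\exp(Cn\log n-n^2/C).
\]
The mean square is therefore $o(e^{-2n})$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hidden}]
Write $Z=L^{-1/2}\sum_{l\leq L}Z^l$ with independent standard Gaussian matrices $Z^l$, and put $Y^l=Z^l+\sqrt L\Lambda^l$. Then $J=\mathsf J(L^{-1/2}\sum_lY^l)$. Let $\Sigma$ be the $N\times M$ matrix of initial spins, whose first column is $x$, and let $P$ be the orthogonal projection onto its column space. The map $\Pi B=B-(I-P)B(I-P)$ is an orthogonal projection on matrices, and $(\Sigma,\Pi B)$ determines both $B\Sigma$ and $B^T\Sigma$. Define
\[
\cO_2=(\Sigma,Y^1,w^1,\Pi Y^2),\qquad\cO_l=(\cO_{l-1},Y^l)\quad(3\leq l\leq L).
\]
The data $(\Sigma,J\Sigma)$ are a function of $\cO_L$.

The vector $w^2$ is uniform, and $(y^2,w^2,Z^2)$ is independent of $(\Sigma,Y^1,w^1)$. So $\Def(w^2\mid\cO_2)$ is a mutual information across a Gaussian channel, and is at most half the mean signal energy. Since $y^2$, $w^1$ and $P$ are independent,
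\[
\Def(w^2\mid\cO_2)\leq\frac L2\E\|\Pi\Lambda^2\|_F^2\leq\frac{L}{2N}\E\big[N|Py^2|^2+|y^2|^2|Pw^1|^2\big]\leq L\eta^2M\leq\frac N{\log_kN}.
\]
Put $n_i=\lceil(\log_iN)^2\rceil$. Lemma \ref{lem:step} with $n=\lfloor(\log_kN)^{1/21}\rfloor$ shows that $w^3$ is $n_k^{-21}$-hidden from $\cO_3$. For $i\geq2$ we have $e^{-n_i}\leq n_{i-1}^{-21}$ when $N$ is large. We may therefore apply the lemma with $n=n_k,n_{k-1},\dots,n_1$ in turn, and we find that $w^{L-1}=w^{k+3}$ is $e^{-n_1}$-hidden from $\cO_{L-1}$.

Since $Ne^{-n_1}\to0$, Pinsker's inequality shows that $(\cO_{L-1},w^{L-1})$ and $(\cO_{L-1},w^*)$ are within $o(1)$ in total variation. The laws of $\cO_L$ under $\Q_1$ and $\Q_0$ are the images of these two laws under the same Markov kernel.
\end{proof}

\section{Propagation Along the Chain}\label{sec:relay}

We now show that the dynamics detects the last link. We first need a tail bound for the part of the field that comes from the Gaussian matrix.

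\begin{lemma}\label{lem:cavity}
Let $W=\mathsf J(Z)$, and let $B$ be a deterministic matrix with $\|B\|\leq1$. Let $\sigma$ be the dynamics with connections $W+B$ from a deterministic initial state. There is $C=C(\beta)$ such that for all $s\leq1$, $z>0$ and $j$,
\[
\Pp\big(\|W\|\leq3,\ |(W\sigma(s))_j|>z\big)\leq Ce^{-z^2/C}.
\]
\end{lemma}

\begin{proof}
Define reference intensities $c_i^0$ by deleting the term $(W+B)_{ij}\sigma_j$ from the field at each site $i\neq j$, and let $c^0_j=c_j$. If $\|W\|\leq3$, then $\sum_i(c_i-c_i^0)^2/c_i^0\leq C\sum_i(W+B)_{ij}^2\leq C$. The square of the Girsanov density of the true process equals the density of the process with intensities $c_i^2/c_i^0$, multiplied by $\exp\int_0^s\sum_i(c_i-c_i^0)^2/c_i^0$. Its mean under the reference law is therefore at most $e^C$.

Under the reference law, the spins $(\sigma_i)_{i\neq j}$ are independent of row $j$ of $W$. Hence $\sum_{i\neq j}W_{ji}\sigma_i(s)$ is a centered Gaussian with variance at most one. The remaining term has modulus $|W_{jj}|$. The claim follows from the Cauchy--Schwarz inequality.
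\end{proof}

For $0\leq l\leq L$, let $\sigma^{(l)}$ be the dynamics started at $x$ with connections $J^{(l)}=\mathsf J(Z+\Lambda^1+\dots+\Lambda^l)$, and let $G^{(l)}$ be its field. Write $W=J^{(0)}$. The event $\mathcal G_N=\mathcal Y_N\cap\{\|W\|\leq3\}$ holds with high probability, and on it $\|J^{(l)}-W\|\leq\sqrt2L\eta\leq1$. Since
\begin{equation}\label{eq:spike}
\mathsf J(\Lambda^l)\sigma=p\av{u^l\sigma}\,y^l+q\av{y^l\sigma}\,u^l,
\end{equation}
we can write
\begin{equation}\label{eq:field}
G^{(l)}_j(s)=p\av{u^l\sigma^{(l)}(s)}\,y^l_j+R^l_j(s),\qquad|R^l_j(s)|\leq|(W\sigma^{(l)}(s))_j|+\sum_{m<l}|y^m_j|+1\quad\text{on }\mathcal G_N .
\end{equation}
Lemma \ref{lem:cavity}, applied conditionally on the labels, gives for $s\leq1$
\begin{equation}\label{eq:rest}
\Pp\big(\mathcal G_N,\ |R^l_j(s)|>z\ \big|\ y^l\big)\leq C_l\,e^{-\sqrt z/C_l},
\end{equation}
where $C_l$ depends on $a_1,\dots,a_{l-1}$ but not on $a_l$.

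Let $S_l$ be the support of $y^l$. On $\mathcal G_N$, the field \eqref{eq:spike} is at most $(|S_l|/N)^{1/2}$ in modulus outside $S_l$. Adding $\Lambda^l$ thus changes the vector of intensities by at most $C(|S_l|/N)^{1/2}$ in the norm $\|\cdot\|_N$. We apply Lemma \ref{lem:stable}, with the matrix $J^{(l-1)}$, to both $\sigma^{(l)}$ and $\sigma^{(l-1)}$. For each fixed $s\leq1$ it shows that, with high probability,
\begin{equation}\label{eq:compare}
\big|\av{u^l\sigma^{(l)}(s)}-\av{u^l\sigma^{(l-1)}(s)}\big|\leq C\sqrt{\rho_l}\leq Ca_l^{-2},
\end{equation}
where $C$ depends only on $\beta$.

\begin{lemma}\label{lem:relay}
Let $0\leq l<L$ and $\theta\in(0,1/4)$. There exist $a_1,\dots,a_l$ and $\kappa>0$ such that
\[
\limsup_{N\to\infty}\Pp\big(\av{w^l\sigma^{(l)}(s)}<\kappa\big)\leq\theta\quad\text{for every }s\in[\theta,1/4].
\]
\end{lemma}

\begin{proof}
With high probability fewer than a quarter of the spins flip before time $1/4$. So for $l=0$ we may take $\kappa=1/2$.

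Let $l\geq1$. The statement for $l-1$, with $\theta'=\theta^2/18$, provides $a_1,\dots,a_{l-1}$ and $\kappa'$. We drop the superscript $(l)$ from $\sigma$ and $G$. Let $s\in[\theta',1/4]$. By \eqref{eq:compare}, if $a_l$ is large then $\av{w^{l-1}\sigma(s)}\geq\kappa'/2$ outside an event of probability $\theta'+o(1)$. In that case, each site with $|y^l_j|\geq a_l^{3/4}$ and $|R_j^l(s)|\leq a_l^{1/2}$ satisfies
\[
\sgn(y^l_j)\,G_j(s)\geq p\kappa'a_l^{3/4}/2-a_l^{1/2}.
\]
The right side diverges with $a_l$. By \eqref{eq:rest}, the expected proportion of $S_l$ that fails the two conditions tends to zero as $a_l\to\infty$. Also $|S_l|/N\to\rho_l$ in $L^2$. We can therefore fix $a_l$ so that, for all $s\in[\theta',1/4]$,
\begin{equation}\label{eq:align}
\limsup_{N\to\infty}\frac1{\rho_lN}\E\sum_{j\in S_l}\big|\tanh\beta(G_j(s)+h)-\sgn y^l_j\big|\leq3\theta'.
\end{equation}
For $s<\theta'$ the left side is at most $2$.

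Since $\mathcal L\sigma_j=-\sigma_j+\tanh\beta(G_j+h)$, Dynkin's formula gives
\[
\av{w^l\sigma(s)}=e^{-s}\av{w^lx}+\int_0^se^{-(s-s')}\av{w^l\tanh\beta(G(s')+h)}\,ds'+O_{L^2}(N^{-1/2}).
\]
The vector $w^l$ does not enter $J^{(l)}$. Given $y^l$, its coordinates outside $S_l$ are uniform signs independent of the dynamics, so they contribute $O_{L^2}(N^{-1/2})$ to the integral. The term $\av{w^lx}$ is of the same order. By \eqref{eq:stieltjes}, $N^{-1}\sum_{j\in S_l}w^l_j\sgn y^l_j\to\rho_l/2$ in $L^2$. Together with \eqref{eq:align}, this yields
\[
\limsup_{N\to\infty}\E\Big|\rho_l^{-1}\av{w^l\sigma(s)}-\frac{1-e^{-s}}2\Big|\leq2\theta'+\tfrac34\theta'\leq3\theta'\qquad(s\leq1/4).
\]
For $s\in[\theta,1/4]$ we have $(1-e^{-s})/2\geq\theta/3$. Markov's inequality gives the claim with $\kappa=\rho_l\theta/6$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:separate}]
Apply Lemma \ref{lem:relay} with $l=L-1$ and $\theta=\min(\delta,t)/2$. This fixes $a_1,\dots,a_{L-1}$ and $\kappa$. Write $a=a_L$ and $\rho=\rho_L$, take $a$ so large that $b:=\kappa a/9\geq1$, and put
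\[
\phi(g)=\min\{1,(|g|-b)_+\},\qquad\epsilon=\rho/8 .
\]
Call site $j$ \emph{exceptional} if $|R^L_j(t)|>b/2$ or $|y^L_j|>ab/2$. Since $\rho$ is a constant multiple of $a^{-4}$, \eqref{eq:rest} shows that the expected fraction of exceptional sites on $\mathcal G_N$ is $o(\rho)$ as $a\to\infty$, uniformly in $N$. For large $a$, under either law, this fraction is therefore at most $\rho/8$ outside an event of probability $\delta/4+o(1)$.

Under $\Q_1$, Lemma \ref{lem:relay} and \eqref{eq:compare} give $\av{u^L\sigma^{(L)}(t)}\geq\kappa/2$ outside an event of probability $\delta/2+o(1)$, if $a$ is large. Since $p\geq2/3$, each non-exceptional site with $|y^L_j|\geq a$ then has $|G^{(L)}_j(t)|\geq3b-b/2\geq b+1$. The fraction of sites with $|y^L_j|\geq a$ tends to $2\rho/e$. As $2/e-1/8>1/2$, we obtain $\hat\nu_t^N(\phi)\geq4\epsilon$ outside an event of probability $3\delta/4+o(1)$.

Under $\Q_0$, the vector $u^L=w^*$ is independent of $\sigma^{(L-1)}$. So for large $a$, \eqref{eq:compare} gives $|\av{u^L\sigma^{(L)}(t)}|\leq1/a$ with high probability. By \eqref{eq:field}, each non-exceptional site then has $|G^{(L)}_j(t)|\leq b$. Hence $\hat\nu_t^N(\phi)\leq\epsilon$ outside an event of probability $\delta/4+o(1)$.
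\end{proof}

\section{Using the Replicas to Estimate the Field Dynamics}\label{sec:fields}

It remains to prove Lemma \ref{lem:estimate}. We call a sequence $K_N\geq0$ \emph{tame} if, for every $k$, $K_N\leq\log_kN$ for all large $N$. Sums, products and exponentials of tame sequences are tame, and \eqref{eq:threshold} says that $N/M$ is tame. We call a quantity \emph{negligible} if it is $O(N^{-b})$ for some $b>0$. A tame multiple of a negligible quantity is negligible.

We fix $J\in\mathcal J_N$, $x\in\cE^N$, and a list $U$ of a bounded number of vectors in $[-1,1]^N$. The list $U$ will later supply the thermal noise for a simulation. All bounds are uniform in $(J,x,U)$. The \emph{data} consist of $x$, $U$, the initial spins and fields of the auxiliary replicas, and a supply of independent Gaussian variables. A scalar or vector is \emph{available} if some function of the data is, with high probability, within a negligible distance of it. For vectors we use the norm $\|\cdot\|_N$.

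\subsection{Noisy Multiplication}

Let $K\geq1$ and $N/m$ be tame, with $m\leq N$. Let $\Sigma$ now be the $N\times m$ matrix of initial spins of a batch of auxiliary replicas, and let $g\in\R^m$ be standard Gaussian. For $u\in[-K,K]^N$ define
\[
S(u)=\frac1m\Sigma\Big(\Sigma^Tu+\sqrt{2K^2N-|u|^2}\;g\Big),\qquad s=K\sqrt{2N/m}.
\]
Both $S(u)$ and $JS(u)$ can be computed from $u$ and the data, since $J\Sigma$ is observed. With high probability $\|\Sigma\|$ and $|g|$ are at most $C\sqrt N$, and then $S$ is $(CN/m)$-Lipschitz on $[-K,K]^N$.

\begin{lemma}\label{lem:oracle}
For each $u\in[-K,K]^N$, the pair $(\Sigma,g)$ can be coupled with a standard Gaussian $\xi\in\R^N$ so that $\|S(u)-u-s\xi\|_N$ is negligible with high probability, uniformly in $u$.
\end{lemma}

\begin{proof}
Let $\varsigma^1,\dots,\varsigma^m$ be the columns of $\Sigma$. Put $\mu=u/(K\sqrt{2N})$ and $\alpha_i=\mu\cdot\varsigma^i+\sqrt{1-|\mu|^2}\,g_i$. Then $\E\alpha_i^2=1$, $\E\alpha_i^4\leq3$, $\E[\alpha_i\varsigma^i]=\mu$, and
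\[
S(u)-u=s\,m^{-1/2}\sum_i(\alpha_i\varsigma^i-\mu).
\]
Since $|\mu|^2\leq1/2$, the mutual information between $\varsigma^i$ and $\alpha_i$ is at most $\frac12\log2$. Marton's inequality \cite{Mar} states that a law on $\cE^N$ with relative entropy $I$ from the uniform law can be coupled to it with mean Hamming distance at most $\sqrt{NI/2}$. We apply it conditionally on $\alpha_i$, independently for each $i$. This gives uniform vectors $\tau^i$, independent of $\alpha_i$, with $\E|\varsigma^i-\tau^i|^2\leq4\sqrt N$. The vectors $\alpha_i(\varsigma^i-\tau^i)-\mu$ are independent and centered, so
\[
\E\Big|m^{-1/2}\sum_i\big(\alpha_i(\varsigma^i-\tau^i)-\mu\big)\Big|^2\leq(\E\alpha_1^4)^{1/2}\big(4N\,\E|\varsigma^1-\tau^1|^2\big)^{1/2}\leq CN^{3/4}.
\]

It remains to treat $m^{-1/2}\sum_i\alpha_i\tau^i$, whose coordinates are independent given $\alpha$. With high probability $|m^{-1}\sum\alpha_i^2-1|\leq m^{-1/4}$ and $m^{-1}\sum|\alpha_i|^3\leq m^{1/4}$. On this event the Berry--Esseen theorem in Wasserstein distance couples each coordinate with a standard Gaussian, with mean error at most $Cm^{-1/4}$. The fourth moments are bounded, so by H\"older's inequality the mean square error is at most $Cm^{-1/6}$. We couple the coordinates independently, and recall that $s$ is tame.
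\end{proof}

\subsection{Removing the Noise}

A \emph{trigonometric map} of $n\geq0$ vectors is an $\R^N$-valued map
\[
\Psi(z^1,\dots,z^n)=\sum_{\theta\in\Theta}\alpha_\theta\exp\Big(\ii\sum_l\theta_lz^l\Big).
\]
Here $\Theta\subset\R^n$ is a fixed finite set, and the coefficients $\alpha_\theta\in\mathbb C^N$ are available functions of $(J,x,U)$ with uniformly bounded entries. The coordinatewise derivative $\Psi_{,l}$ with respect to $z^l$ is again trigonometric. A \emph{scheme} is a finite sequence of such maps $\Psi_1,\dots,\Psi_n$, together with the vectors
\begin{equation}\label{eq:amp}
v^k=\Psi_k(z^1,\dots,z^{k-1}),\qquad z^k=Jv^k-\sum_{l<k}b_{kl}v^l,\qquad b_{kl}=\mathfrak s\av{\Psi_{k,l}(z^1,\dots,z^{k-1})}.
\end{equation}
These vectors are deterministic given $(J,x,U)$. Because $x$ is arbitrary, their empirical laws need not be Gaussian. We will show, however, that the deviation from them of a suitably corrected noisy recursion is approximately Gaussian.

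For a covariance matrix $\sC$, let $\Psi^\sC$ be the map with coefficients $\alpha_\theta e^{\theta^T\sC\theta/2}$. Let $\xi=(\xi^1,\dots,\xi^n)$ consist of independent standard Gaussian vectors, and define recursively
\begin{gather}
\tilde v^k=\Psi_k^\sC(\tilde z^1,\dots,\tilde z^{k-1})+s_k\xi^k,\qquad\tilde z^k=J\tilde v^k-\sum_{l<k}b_{kl}\tilde v^l,\label{eq:noisy}\\
\sC_{kl}=\frac1N\sum_j\mathrm{Cov}(\tilde z^k_j,\tilde z^l_j).\nonumber
\end{gather}
Here $s_k=K_k\sqrt{2N/m}$, where $m=\lfloor(\min(M,N)-1)/(2n)\rfloor$ and $K_k\geq1$ is a bound on the entries of $\Psi^\sC_k$ that does not depend on $(J,x,U)$.

By induction, $K_k$ can be taken tame, and $\tilde v^k,\tilde z^k$ are Lipschitz functions of $\xi$ with tame constants. Indeed, if this holds before step $k$, then the Gaussian Poincar\'e inequality gives a tame bound on the entries of $\sC$ used at step $k$. Hence $\Psi^\sC_k$ and its derivatives have tame bounds.

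\begin{lemma}\label{lem:gauss}
For every trigonometric map $\Psi$ of $k\leq n$ vectors, the quantities
\[
\|\E\Psi^\sC(\tilde z)-\Psi(z)\|_N\quad\text{and}\quad\E\big|\av{\Psi^\sC(\tilde z)}-\av{\Psi(z)}\big|
\]
are negligible.
\end{lemma}

\begin{proof}
The average $\av{\Psi^\sC(\tilde z)}$ has negligible variance by the Poincar\'e inequality, so the first assertion implies the second. We use induction on $k$, the case $k=0$ being trivial. The induction hypothesis shows that $\|\E\tilde v^l-v^l\|_N$ is negligible for $l\leq k$, and hence so is $\|\E\tilde z^l-z^l\|_N$. For fixed $\theta\in\R^k$ put $F_j=\sum_l\theta_l(\tilde z^l_j-\E\tilde z^l_j)$. Since $\Psi^\sC$ has tame coefficients, it suffices to prove that
\begin{equation}\label{eq:char}
\frac1N\sum_j\big|\E e^{\ii F_j}-e^{-\theta^T\sC\theta/2}\big|\quad\text{is negligible.}
\end{equation}

Let $V_l$ and $H_l$ be the Jacobians of $\tilde v^l$ and $\tilde z^l$ with respect to $\xi$, and let $E_l$ be the Jacobian of $\xi^l$. For $l'<l\leq k$ put $D_{ll'}=\mathrm{diag}(\Psi^\sC_{l,l'}(\tilde z))$. Then
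\[
V_l=s_lE_l+\sum_{l'<l}D_{ll'}H_{l'},\qquad H_l=JV_l-\sum_{l'<l}b_{ll'}V_{l'} .
\]
By the induction hypothesis, $\E|b_{ll'}-\mathfrak s\tr D_{ll'}|$ is negligible. Replacing $b_{ll'}$ by $\mathfrak s\tr D_{ll'}$ therefore changes $H_l$ by a matrix whose norm has negligible mean. After this replacement the recursion is solved by
\begin{equation}\label{eq:paths}
\sum_{r\geq0}\ \sum_{l=l_0>l_1>\dots>l_r}s_{l_r}\,\mathsf B(D_{l_0l_1},\dots,D_{l_{r-1}l_r})\,E_{l_r},
\end{equation}
where the matrices $\mathsf B$ are defined by \eqref{eq:wick} in the Appendix.

Let $\xi'$ be an independent copy of $\xi$. For $\lambda\in[0,1]$ put $\xi_\lambda=\lambda\xi+\sqrt{1-\lambda^2}\,\xi'$ and
\[
T_j(\lambda)=\nabla F_j(\xi)\cdot\nabla F_j(\xi_\lambda)=\sum_{l,l'}\theta_l\theta_{l'}\big(H_l(\xi)H_{l'}(\xi_\lambda)^T\big)_{jj}.
\]
Insert \eqref{eq:paths}, note that $E_lE_{l'}^T=\delta_{ll'}I$, and apply Lemma \ref{lem:free}, which holds for all diagonal matrices simultaneously. Up to an error that is negligible in mean and on average over $j$, we find that $T_j(\lambda)$ equals a quantity that does not depend on $j$. This quantity is a polynomial, with tame coefficients, in traces of the form $\tr(D(\xi)D'(\xi_\lambda))$, where $D,D'$ are among the $D_{ll'}$. These traces have tame bounds, and by the Poincar\'e inequality they have negligible variance. Consequently, with $\gamma(\lambda)=N^{-1}\sum_j\E T_j(\lambda)$, the numbers
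\[
e_j=\int_0^1\E|T_j(\lambda)-\gamma(\lambda)|\,d\lambda
\]
have a negligible average.

We now use the Gaussian covariance identity $\mathrm{Cov}(f,f')=\int_0^1\E[\nabla f(\xi)\cdot\nabla f'(\xi_\lambda)]\,d\lambda$. It shows first that $\bar\gamma:=\int_0^1\gamma(\lambda)\,d\lambda=\theta^T\sC\theta\geq0$. It also shows that $\varphi_j(u)=\E e^{\ii uF_j}$ satisfies
\[
\varphi_j'(u)=-u\int_0^1\E[T_j(\lambda)e^{\ii uF_j}]\,d\lambda,\qquad\text{so that}\qquad|\varphi_j'(u)+u\bar\gamma\varphi_j(u)|\leq e_j\quad(0\leq u\leq1).
\]
Hence $|\varphi_j(1)-e^{-\bar\gamma/2}|\leq e_j$, which proves \eqref{eq:char}.
\end{proof}

\begin{lemma}\label{lem:available}
For every scheme and every trigonometric map $\Psi$, the number $\av{\Psi(z^1,\dots,z^n)}$ is available.
\end{lemma}

\begin{proof}
Take $2n$ disjoint batches of $m$ auxiliary replicas. We construct two independent copies of \eqref{eq:noisy}, using one batch for each step of each copy. At step $k$, conditionally on the earlier steps, we couple $\xi^k$ to its batch by Lemma \ref{lem:oracle}, with $K=K_k$ and $u=\Psi^\sC_k(\tilde z^1,\dots,\tilde z^{k-1})$.

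Suppose that $\tilde v^l$, $\tilde z^l$ and $\sC_{ll'}$ are available for $l,l'<k$, in both copies. Then $\Psi^\sC(\tilde z)$ is available for each trigonometric map $\Psi$ of $k-1$ vectors. In particular $u$ is available, and by Lemma \ref{lem:gauss} so are the numbers $b_{kl}$. Let $u'$ be the estimate of $u$, truncated to $[-K_k,K_k]^N$. With high probability $S$ has a tame Lipschitz constant, so $S(u')$ and $JS(u')$ are within a negligible distance of $\tilde v^k$ and $J\tilde v^k$. This does not require $u'$ to be independent of the batch. Thus $\tilde v^k$ and $\tilde z^k$ are available.

Write $\check z$ for the second copy. The available quantity $\frac12\av{(\tilde z^k-\check z^k)(\tilde z^l-\check z^l)}$ has mean $\sC_{kl}$, and it has negligible variance by the Poincar\'e inequality. So $\sC_{kl}$ is available for $l\leq k$, which completes the induction. A last application of Lemma \ref{lem:gauss} proves the claim.
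\end{proof}

\subsection{Simulating the Dynamics}

Let $\mathcal A$ be the set of vectors $\Psi(z^1,\dots,z^n)$ obtained from schemes and trigonometric maps, regarded as functions of $(N,J,x,U)$. Since schemes can be concatenated, $\mathcal A$ is an algebra. It contains the constants, $x$ and the vectors in $U$.

From now on the entries of $U$ are independent and uniform on $[-1,1]$. Let $\bar{\mathcal A}$ consist of the vectors $v$ with uniformly bounded entries such that, for each $\epsilon>0$, some $v'\in\mathcal A$ satisfies $\E_U\|v-v'\|_N^2\leq\epsilon$ for all $N$, $J\in\mathcal J_N$ and $x$. This is again an algebra: to approximate a product, one approximates the first factor, and then approximates the second to an accuracy that depends on the bound for the first approximant.

\begin{lemma}\label{lem:closed}
If $v\in\bar{\mathcal A}$ and $\psi:\R\to\R$ is bounded and Lipschitz, then $\psi(Jv)\in\bar{\mathcal A}$.
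\end{lemma}

\begin{proof}
Since $\|J\|\leq3$, we may assume that $v\in\mathcal A$. Append $v$ to its scheme as the next vector $v^k$. Then $Jv=z^k+v'$ with $v'=\sum_{l<k}b_{kl}v^l$. The numbers $b_{kl}$ are bounded, and they are available by Lemma \ref{lem:available}, so $v'\in\mathcal A$. For each $\epsilon>0$ there is a trigonometric polynomial $\psi_0$ with $|\psi(g)-\psi_0(g)|\leq\epsilon(1+|g|)$ on $\R$. As $\|Jv\|_N$ is bounded, it suffices to treat $\psi_0(z^k+v')$. By the addition formulas, this is a sum of products of sines and cosines of multiples of $z^k$ and of $v'$. The former lie in $\mathcal A$. The latter are uniform limits of polynomials in $v'$, because $v'$ has bounded entries.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:estimate}]
Divide $[0,t]$ into steps of length $\Delta$. Let $\bar\sigma$ start at $x$ and evolve with the fields frozen at the beginning of each step. Within a step we have $\E\|\bar\sigma(s)-\bar\sigma(s')\|_N\leq2\sqrt\Delta$. With $f=\av{\phi(\sigma,J\sigma)}$, Lemma \ref{lem:stable} gives
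\begin{equation}\label{eq:euler}
\E|f(\bar\sigma(t))-P_tf(x)|\leq C(\sqrt\Delta+N^{-1/2}),\qquad\E|\hat\nu^N_t(\phi)-P_tf(x)|\leq CN^{-1/2}.
\end{equation}
The spins of $\bar\sigma$ evolve independently during a step. Its values $x^0=x,x^1,x^2,\dots$ on the grid can therefore be realized as
\[
x^{i+1}=\sgn(\mu^i-U^i),\qquad\mu^i=e^{-\Delta}x^i+(1-e^{-\Delta})\tanh\beta(Jx^i+h).
\]
If $x^i\in\bar{\mathcal A}$, then $\mu^i\in\bar{\mathcal A}$ by Lemma \ref{lem:closed}. Since $U^i$ is independent of $\mu^i\in[-1,1]^N$, every polynomial $\mathsf p$ satisfies
\[
\E_U\|x^{i+1}-\mathsf p(\mu^i-U^i)\|_N^2\leq\frac12\int_{-2}^2|\sgn u-\mathsf p(u)|^2\,du .
\]
The right side can be made arbitrarily small, so $x^{i+1}\in\bar{\mathcal A}$. Writing $\phi(\alpha,g)=\psi_1(g)+\alpha\psi_2(g)$, we conclude that $\phi(\bar\sigma(t),J\bar\sigma(t))\in\bar{\mathcal A}$.

Choose $\Delta$ small, and then choose $v\in\mathcal A$ close to this vector, so that $\E_U|\av v-P_tf(x)|\leq\epsilon+o(1)$. By Lemma \ref{lem:available}, $\av v$ is available. Its estimate, truncated to the range of $\phi$, is a function of the data whose mean distance from $P_tf(x)$ is at most $\epsilon+o(1)$.

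It remains to obtain a function of $\hat\mu^N_0$ alone. List its $N$ atoms, with multiplicity, in uniformly random order. This produces the spins and fields of a relabelled system. Relabelling preserves $\mathcal J_N$, the law of the auxiliary replicas and the number $P_tf(x)$, so the estimate has the same accuracy. Let $F_N$ be its average over the order, over $U$ and over the Gaussian variables in the data. Jensen's inequality and the second bound in \eqref{eq:euler} complete the proof.
\end{proof}

\section{Appendix: Properties of the Gaussian Connections}

For diagonal matrices $D_1,D_2,\dots$ define $\mathsf B()=J$, $\mathsf B(D_1)=JD_1J-\mathfrak s\tr(D_1)I$ and, for $r\geq2$,
\begin{equation}\label{eq:wick}
\mathsf B(D_1,\dots,D_r)=JD_1\mathsf B(D_2,\dots,D_r)-\mathfrak s\tr(D_1)\,D_2\mathsf B(D_3,\dots,D_r).
\end{equation}
The following is a form of asymptotic freeness that is uniform over the diagonal matrices.

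\begin{lemma}\label{lem:free}
Let $J=\mathsf J(Z)$ and fix $r,r'\geq0$. There is a constant $C_{r,r'}$ such that, with high probability, all real diagonal matrices $D_i,D'_i$ satisfy
\[
\frac1N\sum_j\Big|\big(\mathsf B(D_1,\dots,D_r)\mathsf B(D'_1,\dots,D'_{r'})^T\big)_{jj}-\mathbf 1_{r=r'}\prod_{i\leq r}\tr(D_iD_i')\Big|
\leq\frac{C_{r,r'}}{\sqrt N}\prod_{i\leq r}\|D_i\|\prod_{i\leq r'}\|D_i'\|.
\]
\end{lemma}

\begin{proof}
Write $\mathsf B,\mathsf B'$ for the two factors. It suffices to bound
\[
X=\tr(D_0\mathsf B\mathsf B'^T)-\mathbf 1_{r=r'}\tr(D_0)\prod_{i=1}^r\tr(D_iD_i')
\]
by $C_{r,r'}N^{-1/2}$ when all the diagonal matrices have norm at most one. Since $X$ is linear in each of them, we may assume that their diagonal entries are signs. This leaves $2^{(r+r'+1)N}$ choices. Fix one of them.

By Wick's formula and the genus expansion \cite{MS}, the expected normalized trace of a word in $J$, $J^T$ and bounded diagonal matrices is a sum over the non-crossing pairings of the Gaussian letters, up to an error $O(1/N)$. A pairing is evaluated by successively removing adjacent pairs. In doing so, $JDJ$ and $J^TDJ^T$ are replaced by $\mathfrak s\tr D$, and $JDJ^T$ is replaced by $\tr D$.

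By \eqref{eq:wick}, $\mathsf B$ is obtained from the word $JD_1J\cdots D_rJ$ by summing over all sets of disjoint adjacent pairs, each chosen pair $JD_iJ$ being replaced by $-\mathfrak s\tr D_i$. Inclusion--exclusion therefore cancels every pairing that has an adjacent pair inside $\mathsf B$ or inside $\mathsf B'^T$. A non-crossing pairing with any pair inside one factor has an adjacent pair there. So in a surviving pairing every pair joins the two factors. This forces $r=r'$ and the nested pairing, whose value is $\tr(D_0)\prod_i\tr(D_iD_i')$. Hence $\E X=O(1/N)$.

On the convex set $\{\|\mathsf J(Z)\|\leq3\}$, the function $X$ is bounded and $(C/N)$-Lipschitz in $Z$ for the Frobenius norm. Extend it to all $Z$ with the same bounds. This changes its mean by an exponentially small amount. By Gaussian concentration, the extension deviates from its mean by more than $AN^{-1/2}$ with probability at most $2\exp(-A^2N/(2C^2))$. For large $A$, a union bound over the choices of signs completes the proof.
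\end{proof}

We define $\mathcal J_N$ to be the set of matrices with $\|J\|\leq3$ that satisfy the inequality of Lemma \ref{lem:free} for all $r,r'\leq r_N$. Here $r_N\to\infty$ slowly enough that $\mathsf J(Z)\in\mathcal J_N$ with high probability. This set is invariant under relabelling of the sites.

\begin{thebibliography}{99}
\bibitem{BE} D. Bakry and M. \'Emery. Diffusions hypercontractives. In \emph{S\'eminaire de Probabilit\'es XIX}, Springer, 1985.
\bibitem{BM} M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{BAG} G. Ben Arous and A. Guionnet. Large deviations for Langevin spin glass dynamics. \emph{Probab. Theory Related Fields} 102, 1995.
\bibitem{Bol} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.
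\bibitem{DGPZ} Y. Dandi, D. Gamarnik, F. Pernice and L. Zdeborov\'a. Sequential dynamics in Ising spin glasses. arXiv:2506.09877.
\bibitem{Gru} M. Grunwald. Sanov results for Glauber spin-glass dynamics. \emph{Probab. Theory Related Fields} 106, 1996.
\bibitem{KV} W. Kong and G. Valiant. Spectrum estimation from samples. \emph{Ann. Statist.} 45, 2017.
\bibitem{KZ} F. Krzakala and L. Zdeborov\'a. Hiding quiet solutions in random constraint satisfaction problems. \emph{Phys. Rev. Lett.} 102, 2009.
\bibitem{LCS} S. N. Laughton, A. C. C. Coolen and D. Sherrington. Order-parameter flow in the SK spin-glass II: inclusion of microscopic memory effects. arXiv:cond-mat/9507108.
\bibitem{LNW} Y. Li, H. L. Nguyen and D. P. Woodruff. On sketching matrix norms and the top singular vector. In \emph{Proc. SODA}, 2014.
\bibitem{Mac} J. MacLaurin. An emergent autonomous flow for mean-field spin glasses. arXiv:2003.06741.
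\bibitem{MV} J. MacLaurin and P. Vilanova. An autonomous spectral representation for fully asymmetric spherical Sherrington--Kirkpatrick dynamics. arXiv:2610.39115.
\bibitem{Mar} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32, 1986.
\bibitem{MS} J. A. Mingo and R. Speicher. \emph{Free Probability and Random Matrices}. Springer, 2017.
\bibitem{NY} H. Nishimori and M. Yamana. Dynamical probability distribution function of the SK model at high temperatures. arXiv:cond-mat/9512167.
\bibitem{PWBM} A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46, 2018.
\bibitem{SK} D. Sherrington and S. Kirkpatrick. Solvable model of a spin-glass. \emph{Phys. Rev. Lett.} 35, 1975.
\bibitem{Ste} L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 1989.
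\bibitem{Sti} T. J. Stieltjes. Recherches sur les fractions continues. \emph{Ann. Fac. Sci. Toulouse} 8, 1894.
\bibitem{Sza} G. Szamel. Glauber dynamics of the Sherrington--Kirkpatrick spin-glass model: a dynamical cavity method. arXiv:2611.04078.
\bibitem{VV} G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In \emph{Proc. STOC}, 2011.
\bibitem{WY} Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\end{thebibliography}
\end{document}
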